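# WHEN CONJUGATE-GRADIENT INTERIOR METHODS REACH A MINIMIZER FROM EVERY STARTING POINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** The preconditioned conjugate-gradient (PCG) method can solve the doubly augmented system of an interior method without noticing that the inertia is wrong. We show that the reduction of the barrier parameter generically prevents this. The results concern a primal-dual method in exact arithmetic that solves each barrier subproblem to accuracy $o(\mu)$ and takes arbitrary truncated PCG steps, subject to a descent safeguard. Suppose that the problem is analytic and the constraint Jacobian has full column rank, as it does when every variable has a bound. For almost every choice of barrier weights, there is then *no* starting point from which the iterates converge to a strict saddle point satisfying linear independence and strict complementarity. The saddle points need not be isolated. If the feasible set is compact, the problem is nondegenerate, and the steps are bounded relative to the preconditioned residual, then every run converges to a strict local minimizer. No eigenvalue computation or inertia-revealing factorization is used. For a bounded number of PCG iterations, we also show that $\sqrt\mu$ is the exact order of the relative error in the preconditioner that inertia control can tolerate.

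**Key words.** nonconvex optimization, interior methods, doubly augmented system, inertia control, conjugate-gradient method, constraint preconditioning, saddle points

**AMS subject classifications.** 65F10, 65K05, 90C26, 90C30, 90C51

## 1. Introduction

We study interior methods for the problem

$$
\text{minimize } f(x)\quad\text{subject to}\quad c(x)\ge 0, \tag{1.1}
$$

where $x\in\mathbb R^n$, $c$ has $m\ge1$ components, and no convexity is assumed. Given positive weights $w$ and a barrier parameter $\mu>0$, a primal-dual method seeks $z=(x,y)$ such that

$$
F_\mu(z)=\begin{pmatrix}\nabla f(x)-A^Ty\\ Cy-\mu w\end{pmatrix}=0. \tag{1.2}
$$

Here $A$ is the Jacobian of $c$ and $C=\operatorname{diag}(c(x))$. Let $H$ be the Hessian in $x$ of the Lagrangian $L=f-y^Tc$, and put $Y=\operatorname{diag}(y)$ and $D=Y^{-1}C$. Forsgren, Gill, and Griffin [8] solve the Newton equations for (1.2) by the PCG method, with matrix and preconditioner

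$$
B=\begin{pmatrix}H+2A^TD^{-1}A&A^T\\A&D\end{pmatrix},\qquad
P=\begin{pmatrix}M+2A^TD^{-1}A&A^T\\A&D\end{pmatrix}, \tag{1.3}
$$

where $M$ is a simple substitute for $H$. The *doubly augmented* matrix $B$ is positive definite exactly when the KKT matrix has correct inertia.

**1.1. Inertia control without a factorization.** A PCG direction of nonpositive curvature proves that the inertia is wrong. A successful solve proves nothing about the inertia, because the right-hand side may have negligible components along the offending eigenvectors. Thus [8] leaves open whether PCG can do the job for which inertia is computed, which is to keep the iterates from converging to a point that is not a minimizer.

The known second-order guarantees use additional information. Forsgren and Gill [7] use an inertia-controlling factorization. Conn et al. [3] and Gertz and Gill [9] require steps that capture a fraction of the most negative curvature. The Newton-CG barrier methods of O'Neill and Wright [15] and He and Lu [10] call a separate eigenvalue oracle, usually the Lanczos method with a random start.

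For unconstrained problems, one can perturb the iterates (Jin et al. [11]) or start the conjugate-gradient method at a random vector (Dragomir et al. [5]). Unperturbed gradient methods avoid strict saddle points from *almost* every starting point (see Lee et al. [12] and Muşat and Boumal [14]). The exceptional set cannot be removed there, since a gradient-based Krylov method started at a saddle point never moves.

**1.2. The main results.** An interior method differs in that its stationary points move when $\mu$ is reduced. For generic weights, this motion gives the residual a component along an eigenvector of negative curvature. PCG steps cannot remove that component, so they cannot follow a moving saddle point. We prove the following statements for Algorithm 2.4, which allows any truncation of PCG subject to a descent safeguard. The terms *regular* and *nondegenerate* are defined in section 1.3.

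1. Suppose that the weights are *admissible* (Definition 3.1), the subproblem tolerances are $o(\mu)$, and $\mu$ decreases at least linearly and less than quadratically. Then no run converges to a regular saddle point (Theorem 5.5).
2. If $A$ has rank $n$, almost all weights are admissible for an analytic problem, and for any problem with countably many regular saddle points. With $M=I$, one explicit weight vector serves all such problems whose data are polynomials with rational coefficients (Theorem 3.2).
3. Suppose, in addition to the hypotheses of statement 1, that the feasible set is compact, the active constraint gradients are always independent, all KKT points are nondegenerate, and the steps are bounded relative to the preconditioned residual. Then every run converges to a strict local minimizer (Theorem 5.6).
4. With tolerances $O(\mu)$, statement 1 is false (section 6.2). However, a given saddle point is still avoided with probability one, from every start, if the weights are generic and the reduction factors for $\mu$ are random (Theorem 5.7).

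The analysis of inexact preconditioning is posed as future work in [8]. Theorem 4.1 and Proposition 6.1 determine its effect on inertia control for a bounded number of PCG iterations. A relative error equal to a small multiple of $\sqrt\mu$ in the $P$-norm is harmless, and a large multiple can cause convergence to a saddle point.

It is classical that a component of the gradient along a negative eigenvector forces the conjugate-gradient method to meet nonpositive curvature (see Dembo and Steihaug [4]). Carmon and Duchi [1] exploit the growth of this component for gradient descent, and create it by perturbing the problem. Here it is supplied by the barrier. The main work is to show that it survives any number of nonlinear steps, uniformly as $\mu\to0$, and that one weight vector serves a continuum of saddle points.

**1.3. Notation and assumptions.** All arithmetic is exact, and the following conditions hold throughout.

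(A$_1$) The functions $f$ and $c$ are twice continuously differentiable on $\mathbb R^n$.

(A$_2$) The matrix $M=M(z)$ is symmetric positive definite and locally Lipschitz continuous on $\mathbb R^{n+m}$. It does not depend on $\mu$ or $w$.

The primal and dual parts of a vector $s$ are $s_x$ and $s_y$. The norm $\|\cdot\|$ is Euclidean, and $\|s\|_P^2=s^TPs$. A point is *interior* if $c(x)>0$ and $y>0$. We write $t_i=c_i(x)y_i$.

A *KKT point* $z^*$ satisfies $F_0(z^*)=0$, $c(x^*)\ge0$, and $y^*\ge0$. Its active and inactive sets are $\mathcal A$ and $\mathcal I$, and the columns of $Z$ form a basis for the null space of $A_{\mathcal A}$. A subscript $*$ denotes evaluation at $z^*$.

A KKT point is *regular* if $A_{\mathcal A}$ has full row rank and $y^*_{\mathcal A}>0$. A regular point is a *saddle point* if $Z^TH_*Z$ has a negative eigenvalue, and it is *nondegenerate* if $Z^TH_*Z$ is nonsingular or void. A nondegenerate point is either a saddle point or a strict local minimizer.

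In local statements, the symbols $O$ and $o$ refer to the limit in which $\mu\to0$ and all points involved tend to $z^*$. Positive constants, written $K$ and $\kappa$, may depend on $z^*$ and $w$.

## 2. A primal-dual conjugate-gradient method

Let $\phi_\mu(x)=f(x)-\mu\sum_iw_i\ln c_i(x)$. We use the weighted form of the merit function of Forsgren and Gill [7],

$$
\Psi_\mu(z)=\phi_\mu(x)+\sum_i\omega_i(t_i),\qquad
\omega_i(t)=t-\mu w_i-\mu w_i\ln\frac{t}{\mu w_i},
$$

with $\Psi_\mu=+\infty$ at points that are not interior. Integration of $\omega_i'(t)=(t-\mu w_i)/t$ gives

$$
\frac{(t-\mu w_i)^2}{2\max\{t,\mu w_i\}}\le\omega_i(t)\le\frac{(t-\mu w_i)^2}{2\min\{t,\mu w_i\}}. \tag{2.1}
$$

In particular, $\omega_i(t)=o(\mu)$ implies that $t=\mu w_i(1+o(1))$.

The doubly augmented system is $Bs=-\nabla\Psi_\mu$. Its preconditioned form can be expressed through the matrices

$$
J=F_\mu'=\begin{pmatrix}H&-A^T\\YA&C\end{pmatrix},\qquad
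J_M=\begin{pmatrix}M&-A^T\\YA&C\end{pmatrix},
$$

which are continuous up to the boundary.

**PROPOSITION 2.1** (the preconditioned system). *At an interior point,*

$$
G:=P^{-1}B=J_M^{-1}J=\begin{pmatrix}S&0\\T&I\end{pmatrix},\qquad
v:=-P^{-1}\nabla\Psi_\mu=-J_M^{-1}F_\mu \tag{2.2}
$$

*for some matrices $S$ and $T$. Moreover, with $\chi(s)=\sum_i(YAs_x+Cs_y)_i^2/t_i$,*

$$
\|s\|_P^2=s_x^TMs_x+\|D^{-1/2}As_x\|^2+\chi(s)\le2\chi(s)+O(\|s\|^2). \tag{2.3}
$$

*Proof.* Multiplication on the left by $\begin{pmatrix}I&2A^TC^{-1}\\0&Y^{-1}\end{pmatrix}$ takes $J$, $J_M$, and $F_\mu$ to $B$, $P$, and $\nabla\Psi_\mu$. The block form of $G$, which appears in [8, Lemma 3.4], holds because $J$ and $J_M$ have the same second block column. Both parts of (2.3) follow by expanding $\chi(s)=\|D^{-1/2}(As_x+Ds_y)\|^2$. $\square$

We use (2.2) to define $G$, $S$, and $v$ wherever $J_M$ is nonsingular. Note that $\chi(v)=\sum_i(t_i-\mu w_i)^2/t_i$.

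Starting from $s_0=0$ and $p_0=\tilde v_0$, the PCG method computes

$$
v_j=v-Gs_j,\qquad p_j=\tilde v_j+\frac{\gamma_j}{\gamma_{j-1}}p_{j-1},\qquad
s_{j+1}=s_j+\frac{\gamma_j}{p_j^TBp_j}p_j,
$$

where $\gamma_j=v_j^TP\tilde v_j$. The vector $\tilde v_j$ is the result of the solve with the preconditioner, and satisfies

$$
\|\tilde v_j-v_j\|_P\le\delta\|v_j\|_P,\qquad0\le\delta<1. \tag{2.4}
$$

The recurrence ends when $v_j=0$ or $p_j^TBp_j\le0$. Except in sections 4 and 6.1, the method is used with $\delta=0$. The $v_j$ are then $P$-orthogonal, so there are at most $n+m$ directions.

**DEFINITION 2.2** (CG step). *A CG step is any nonnegative combination of the directions $p_j$ generated with $\delta=0$.*

This includes every truncated PCG iterate, every multiple of one produced by a line search, and every point on the path of Steihaug [17], including its final ray of nonpositive curvature.

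**LEMMA 2.3** (sign pattern of a step). *For $j\le N$, each iterate $s_j$ has the form*

$$
s=\sum_{i=0}^{N-1}a_i(-G)^iv+r,\qquad a_i\ge0,\qquad\|r\|_P\le K\delta a\|v\|_P, \tag{2.5}
$$

*where $a=\sum_ia_i$ and $K$ depends only on $N$ and a bound on $\|G\|$. Every CG step has this form with $r=0$ and $N=n+m$.*

*Proof.* The matrix $G$ is self-adjoint in the $P$-inner product, so its $P$-norm is its spectral radius, which is at most $\|G\|$. By (2.4), every scalar used in the recurrence is positive. The form (2.5) is preserved under nonnegative combinations. Passing from $s_j$ to $v-Gs_j$ raises the degree by one and multiplies $K$ by at most $\|G\|$. Replacing $v_j$ by $\tilde v_j$ increases $K$ by a bounded amount, because $\|v_j\|_P$ is at most a constant times $\|v\|_P$ times the sum of the coefficients of $v_j$. The result follows by induction. $\square$

Let $\tau$ be the largest number in $\{1,\frac12,\frac14,\dots\}$ satisfying the Armijo condition

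$$
\Psi_\mu(z+\tau v)\le\Psi_\mu(z)-\tfrac18\tau\|v\|_P^2. \tag{2.6}
$$

**ALGORITHM 2.4.** *Choose an interior point $z_0$, a decreasing positive sequence $\{\mu_k\}$, tolerances $\epsilon_k>0$, and $\Gamma\in[1,\infty]$. For $k=0,1,\dots$, set $\mu=\mu_{k+1}$ and $z=z_k$. Replace $z$ by $z+s$, where $s$ is any CG step such that*

$$
\|s\|\le\Gamma\|v\|,\qquad\Psi_\mu(z+s)\le\min\{\Psi_\mu(z+v),\Psi_\mu(z+\tau v)\}. \tag{2.7}
$$

*Repeat this inner iteration until $\|F_\mu(z)\|\le\epsilon_{k+1}$, and set $z_{k+1}=z$.*

The first condition is void if $\Gamma=\infty$. The better of $v$ and $\tau v$ always satisfies (2.7), so it is available whenever a longer PCG run gives a worse point. Unless stated otherwise, we assume that for some $\sigma\in(0,1)$,

$$
\mu_{k+1}\le\sigma\mu_k,\qquad\mu_k^2=o(\mu_{k+1}),\qquad\epsilon_k=o(\mu_k). \tag{2.8}
$$

## 3. Admissible weights

Let $z^*$ be a regular KKT point. There the equations $J_M(p,q)=(b,h)$ read

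$$
M_*p-A^Tq=b,\qquad A_{\mathcal A}p=Y_{\mathcal A}^{-1}h_{\mathcal A},\qquad q_{\mathcal I}=C_{\mathcal I}^{-1}h_{\mathcal I}. \tag{3.1}
$$

They have a unique solution, so $G$ is continuous near $z^*$. For $h=0$, the solution has $p=Wb$, where $W=Z(Z^TM_*Z)^{-1}Z^T$. Hence

$$
S_*=I-WR,\qquad R=M_*-H_*,\qquad S_*Z=Z(Z^TM_*Z)^{-1}Z^TH_*Z. \tag{3.2}
$$

The generalized eigenspaces of $S_*$ for eigenvalues other than one lie in the range of $Z$. On this range, $S_*$ is self-adjoint in the $M_*$-inner product.

Let $\Pi$ and $\Pi_0$ be the spectral projectors of $S_*$ for its negative and zero eigenvalues, and define the seminorm

$$
|e|=\|M_*^{1/2}\Pi e\|.
$$

The point $z^*$ is a saddle point if and only if $\Pi\ne0$. For each $N$, there is a $\lambda>0$ such that, for all $a_i\ge0$ with sum $a$,

$$
\Bigl|e+\sum_{i=0}^{N-1}a_i(-S_*)^{i+1}e\Bigr|\ge(1+\lambda a)|e|. \tag{3.3}
$$

Indeed, one may take the least of the powers $(-\rho)^i$, $1\le i\le N$, over the negative eigenvalues $\rho$ of $S_*$.

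Let $u=u(w)$ be the primal part of $J_M(z^*)^{-1}(0,w)$. This is the rate at which $v_x$ changes with $\mu$. If $A(x^*)$ has rank $n$, then the linear map $w\mapsto u(w)$ is onto $\mathbb R^n$. To obtain a given $u$, solve $A^Tq=M_*u$ and take $w=YAu+Cq$.

**DEFINITION 3.1** (admissible weights). *A KKT point is $w$-central if it is the limit of points $z_k$ with $\|F_{\mu_k}(z_k)\|=o(\mu_k)$ for some positive $\mu_k\to0$. A vector $w>0$ is admissible if $\Pi u(w)\ne0$ at every $w$-central regular saddle point.*

To treat saddle points that are not isolated, we use the existence of stratifications satisfying Thom's $a_f$ condition, in the following form (see Loi [13], applied on a sequence of balls).

> The critical set of a real analytic function $g$ on $\mathbb R^N$ is a union of countably many $C^2$ submanifolds $\Sigma$ with this property: if $\zeta_k\to\zeta\in\Sigma$ and $\alpha_k\nabla g(\zeta_k)\to b$ for some scalars $\alpha_k$, then $b$ is orthogonal to the tangent space of $\Sigma$ at $\zeta$.

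**THEOREM 3.2** (almost all weights are admissible). *Suppose that $A$ has rank $n$ at every regular saddle point.*

(a) *If there are countably many regular saddle points, then almost every $w>0$ is admissible.*

(b) *If $f$ and $c$ are real analytic, then almost every $w>0$ is admissible.*

(c) *If $f$ and $c$ are polynomials with rational coefficients and $M=I$, then $w=(e^{\sqrt2},e^{\sqrt3},e^{\sqrt5},\dots)$, formed from the first $m$ primes, is admissible.*

*Proof.* (a) Since $u(\cdot)$ is onto, each saddle point excludes only a proper subspace of weights.

(b) Fix an active set $\mathcal A$, and let $g(x,y_{\mathcal A})=f(x)-y_{\mathcal A}^Tc_{\mathcal A}(x)$. After its zero multipliers are dropped, a regular saddle point $z^*$ with this active set is a critical point of $g$. It therefore lies on one of the manifolds $\Sigma$, of dimension $d$ say. Nearby points of $\Sigma$ are regular saddle points with the same active set.

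A tangent vector $(p,r)$ to $\Sigma$ at $z^*$ satisfies

$$
H_*p=A_{\mathcal A}^Tr,\qquad A_{\mathcal A}p=0. \tag{3.4}
$$

Thus $S_*p=0$ and $p$ determines $r$. The vectors $p$ form a space $\mathcal T$ of dimension $d$.

If $z^*$ is $w$-central, then along the sequence in Definition 3.1,

$$
\mu_k^{-1}\nabla g\to\bigl(A_{\mathcal I}^TC_{\mathcal I}^{-1}w_{\mathcal I},\,-Y_{\mathcal A}^{-1}w_{\mathcal A}\bigr).
$$

This limit is orthogonal to $(p,r)$. By (3.1) with $(b,h)=(0,w)$, and by (3.4), the inner product equals $p^TM_*u-p^TH_*u$. Hence $p^TRu=0$ for all $p\in\mathcal T$.

For $z\in\Sigma$ near $z^*$, choose a $C^1$ basis $p_1(z),\dots,p_d(z)$ of $\mathcal T$. Consider the spectral projector of $S(z)$ for a small disc about a negative eigenvalue of $S_*$, and let $\ell(z)^T$ be a row of it that is nonzero at $z^*$. If admissibility fails at $z$, then, with $R$ and $u$ formed at $z$,

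$$
p_j(z)^TRu(w)=0\quad(j=1,\dots,d),\qquad\ell(z)^Tu(w)=0. \tag{3.5}
$$

These are $d+1$ linear equations for $w$, with coefficients that are locally Lipschitz in $z$.

We claim that they are independent at $z^*$. For $u$ in the range of $Z$, (3.4) gives $p_j^TRu=p_j^TM_*u$. The first $d$ functionals of $u$ are therefore independent on $\mathcal T$ and vanish on the range of $\Pi$. The last does not vanish on that range. The claim follows because $u(\cdot)$ is onto.

Near $z^*$, we may thus solve (3.5) for $d+1$ components of $w$ in terms of $z\in\Sigma$ and the other $m-d-1$ components. The excluded weights lie in a locally Lipschitz image of a set of dimension $m-1$, which has measure zero. Countably many such neighborhoods cover all regular saddle points.

(c) The condition $\Pi u=0$ says that $u$ is orthogonal to every left eigenvector of $S_*$ with a negative eigenvalue. Hence inadmissibility is expressed by a first-order formula in polynomials with rational coefficients. By the Tarski–Seidenberg theorem, it is also expressed by such a formula without quantifiers.

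The inadmissible set has no interior by (b). Each of its points is therefore a zero of one of the nonzero polynomials in that formula. By the Lindemann–Weierstrass theorem, exponentials of algebraic numbers that are linearly independent over $\mathbb Q$ are algebraically independent. The given $w$ is consequently not such a zero. $\square$

If the feasible set is bounded, the rank condition can be enforced by appending redundant bounds $x_j+b_j\ge0$. With unit weights and $M=I$, this adds $W\bigl(1/(x_j^*+b_j)\bigr)_{j=1}^n$ to $u$. Since $\Pi W\ne0$, the customary *unit* weights are then admissible for almost every large $b$, provided that there are countably many regular saddle points.

## 4. Detection of wrong inertia

We first consider the linear system that is solved immediately after the barrier parameter is reduced from $\bar\mu$ to $\mu$.

**THEOREM 4.1** (PCG cannot succeed near a saddle point). *Let $z^*$ be a regular saddle point with $\Pi u\ne0$, and fix $\sigma\in(0,1)$ and $N\ge n+m$. There exist $\theta>0$ and a neighborhood $U$ of $z^*$ with the following property. Suppose that $z\in U$ is interior and*

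$$
0<\mu\le\sigma\bar\mu,\qquad\bar\mu\le\theta,\qquad\|F_{\bar\mu}(z)\|\le\theta\bar\mu,\qquad\delta\le\theta\sqrt{\bar\mu}.
$$

*Then every PCG iterate $s_j$ with $j\le N$ satisfies $\|F_\mu(z)+Js_j\|\ge\theta\bar\mu$. If $\delta=0$, the recurrence ends with a direction of nonpositive curvature.*

*Proof.* We have $F_\mu=F_{\bar\mu}+(\bar\mu-\mu)(0,w)$. For small $\theta$ and $U$, it follows that

$$
|v_x|\ge\tfrac12(1-\sigma)|u|\bar\mu,\qquad\|v\|\le K\bar\mu,\qquad t_i\ge\tfrac12w_i\bar\mu.
$$

Hence $\|v\|_P\le K\sqrt{\bar\mu}$ by (2.3).

Write $s_j$ in the form (2.5). By (2.3), the primal part of $Gr$ has norm at most $K\|Gr\|_P\le K\theta a\bar\mu$. The primal part of $(-G)^iv$ is $(-S)^iv_x$. Applying (3.3) to $v_j=v-Gs_j$ gives

$$
|(v_j)_x|\ge(1+\lambda a)|v_x|-K\bigl(\|S-S_*\|+\theta\bigr)a\bar\mu\ge|v_x|
$$

when $\theta$ and $U$ are small enough. As $F_\mu+Js_j=-J_Mv_j$, the first assertion follows after a further reduction of $\theta$. If $\delta=0$, the recurrence ends within $n+m$ iterations, and it cannot end with $v_j=0$. $\square$

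## 5. Convergence to minimizers

Theorem 4.1 does not settle the behavior of Algorithm 2.4. The PCG method may be truncated before it finds negative curvature, and there is no bound on the number or length of the inner steps. Each step changes the eigenvectors of $G$, so the other components of the residual might eventually cancel the one that we are following. We use the merit function to prevent this.

**5.1. An envelope of the barrier function.** Fix a regular KKT point $z^*$. For $(x,\mu)$ near $(x^*,0)$, define $\hat z=(\hat x,\hat y)$ near $z^*$ by

$$
F_\mu(\hat z)=\bigl(R(x-\hat x),\,0\bigr). \tag{5.1}
$$

At $z^*$, the Jacobian of these equations with respect to $\hat z$ is $J_M(z^*)$. Hence $\hat z$ is a $C^1$ function of $(x,\mu)$, even if $Z^TH_*Z$ is singular. By strict complementarity, $\hat z$ is interior when $\mu>0$. Put

$$
e=e_\mu(x)=x-\hat x,\qquad\Phi_\mu(x)=\phi_\mu(\hat x)+\tfrac12e^TRe.
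$$

The function $\Phi_\mu$ is an analogue of the Moreau envelope, with a proximal term that may be indefinite. Unlike $\phi_\mu$, it has bounded second derivatives as $\mu\to0$.

Let $S^\#=(S_*+\Pi_0)^{-1}-\Pi_0$, so that $S^\#S_*=I-\Pi_0$, and define

$$
Q(e)=\tfrac12e^TRS^\#e.
$$

By (3.2), $S_*^TR=RS_*$. Since $S^\#$ and $\Pi_0$ are polynomials in $S_*$, the matrices $RS^\#$ and $R\Pi_0$ are symmetric.

**LEMMA 5.1** (properties of the envelope). *Near $z^*$,*

$$
v=\hat z-z+o(\|e\|), \tag{5.2}
$$

$$
\begin{aligned}
e_\mu(x+h)&=e+S_*h+o(\|h\|),\\
\Phi_\mu(x+h)&=\Phi_\mu(x)+e^TRh+\tfrac12h^TRS_*h+o(\|h\|^2).
\end{aligned} \tag{5.3}
$$

*At interior points, with $\Omega=\sum_i\omega_i(c_i(x)\hat y_i)+\sum_i\omega_i(t_i)$,*

$$
\Psi_\mu(z)-\Phi_\mu(x)=\tfrac12e^TM_*e+\Omega+o(\|e\|^2)\ge\Omega, \tag{5.4}
$$

$$
\Psi_\mu(z)-\Phi_\mu(x)+Q(e)\ge\kappa\|e\|^2+\tfrac12\Omega-K\bigl(|e|^2+\|\Pi_0e\|^2\bigr). \tag{5.5}
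$$

*Proof.* The function $F_\mu$ is affine in $y$, so $F_\mu(z)=F_\mu(x,\hat y)+J_M(z)(0,y-\hat y)$. By (5.1),

$$
F_\mu(x,\hat y)=(Re,0)+J_*(e,0)+o(\|e\|)=J_M(z)(e,0)+o(\|e\|).
$$

This proves (5.2).

Differentiation of (5.1) gives $\partial\hat x/\partial x=WR$ at $(x^*,0)$. Also $\nabla\phi_\mu(\hat x)=Re$, which implies that $\nabla\Phi_\mu(x)=Re$. These two facts give (5.3).

Since $c_i(\hat x)\hat y_i=\mu w_i$,

$$
\phi_\mu(x)-\phi_\mu(\hat x)=L(x,\hat y)-L(\hat x,\hat y)+\sum_i\omega_i(c_i(x)\hat y_i).
$$

The difference of Lagrangians is $e^TRe+\frac12e^TH_*e+o(\|e\|^2)$, and (5.4) follows.

The subspace on which $A_{\mathcal A}e$, $\Pi e$, and $\Pi_0e$ vanish has a basis of eigenvectors of $S_*$ with positive eigenvalues, orthogonal with respect to both $M_*$ and $H_*$. On such an eigenvector, with eigenvalue $\rho$, we have $\frac12e^TM_*e+Q(e)=e^TM_*e/(2\rho)$. This quadratic form is thus positive definite on the subspace. By Finsler's lemma, there are constants such that for all $e$,

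$$
\tfrac12e^TM_*e+Q(e)+K\bigl(\|A_{\mathcal A}(x^*)e\|^2+|e|^2+\|\Pi_0e\|^2\bigr)\ge2\kappa\|e\|^2.
$$

For $i\in\mathcal A$, both $c_i(x)$ and $c_i(\hat x)$ tend to zero, while $\hat y_i$ does not. Hence (2.1) gives

$$
\tfrac12\omega_i(c_i(x)\hat y_i)\ge\frac{\hat y_i(c_i(x)-c_i(\hat x))^2}{4\max\{c_i(x),c_i(\hat x)\}}\ge K\bigl(\nabla c_i(x^*)^Te\bigr)^2-o(\|e\|^2).
$$

Combining the last two inequalities with (5.4) proves (5.5). $\square$

**LEMMA 5.2** (effect of a CG step). *Let $s$ be a CG step whose coefficients in (2.5) have sum $a$. Put $x_+=x+s_x$ and $e_+=e_\mu(x_+)$. As $(z,x_+,\mu)\to(z^*,x^*,0)$, uniformly in $a$,*

$$
|e_+|\ge(1+\lambda a)|e|-o(a\|e\|),\qquad\Pi_0e_+=\Pi_0e+o(a\|e\|),
$$

$$
Q(e_+)-\Phi_\mu(x_+)\le Q(e)-\Phi_\mu(x)+\|R\|\,a\|\Pi_0e\|^2+o\bigl((a+a^2)\|e\|^2\bigr).
$$

*Proof.* By (2.2), (2.5), and (5.2), $s_x=-\sum_ia_i(-S_*)^ie+o(a\|e\|)$. Then (5.3) gives

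$$
e_+=e+\sum_ia_i(-S_*)^{i+1}e+o(a\|e\|).
$$

The first two assertions follow from (3.3) and $\Pi_0S_*=0$. Next,

$$
Q(e_+)-Q(e)=e^TR(I-\Pi_0)s_x+\tfrac12s_x^TRS_*s_x+o\bigl((a+a^2)\|e\|^2\bigr).
$$

Subtracting the expansion (5.3) of $\Phi_\mu$ leaves $-e^TR\Pi_0s_x$, which equals $a_0(\Pi_0e)^TR\,\Pi_0e+o(a\|e\|^2)$. $\square$

A reduction of the barrier parameter from $\bar\mu$ to $\mu$ makes $\Psi_\mu-\Phi_\mu$ of order $\bar\mu$, whereas $|e|^2$ is only of order $\bar\mu^2$. The constraint preconditioner removes this disparity in one step.

**LEMMA 5.3** (the first step). *Suppose that $\mu\le\bar\mu\to0$, $\bar\mu^2=o(\mu)$, and $\|F_\mu(z)\|=O(\bar\mu)$. Let $s=O(\bar\mu)$ satisfy $YAs_x+Cs_y=\mu w-Cy$, as $v$ does. Then $z+s$ is interior, its products $t_i$ equal $\mu w_i+O(\bar\mu^2)$, and*

$$
\Psi_\mu(z+s)=\Phi_\mu(x)+O(\bar\mu^2).
$$

*Proof.* Evaluate all quantities at $z+s$. Taylor's theorem gives $t_i=\mu w_i+O(\bar\mu^2)>0$. One factor of $t_i$ is positive by strict complementarity, so both are.

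By (5.2), the point is within $O(\bar\mu)$ of its $\hat z$. Thus $\hat y_i/y_i=1+O(\bar\mu)$ for $i\in\mathcal A$, and $c_i/c_i(\hat x)=1+O(\bar\mu)$ for $i\in\mathcal I$. In both cases $c_i\hat y_i=\mu w_i+O(\bar\mu^2)$. By (2.1), $\Omega=O(\bar\mu^4/\mu)=o(\bar\mu^2)$. Now apply (5.4) and (5.3). $\square$

**5.2. Avoidance of saddle points.** Denote the inner iterates for one value of $\mu$ by $z^0,z^1,\dots$, and the associated quantities by $e^j$, $v^j$, and $a^j$.

**LEMMA 5.4** (the negative component never decreases). *Let $z^*$ be a regular saddle point, and let $K_0,\theta>0$. There exist a neighborhood $U$ of $z^*$ and $\eta>0$ with the following property. Suppose that $z^0,\dots,z^l\in U$ and*

$$
\mu\le\bar\mu,\qquad\bar\mu+\bar\mu^2/\mu\le\eta,\qquad\|F_\mu(z^0)\|\le K_0\bar\mu,\qquad|e^0|\ge\theta\bar\mu.
$$

*Then $|e^{j+1}|\ge(1+\frac12\lambda a^j)|e^j|$ for $0\le j<l$.*

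*Proof.* Define $E_j=\Psi_\mu(z^0+v^0)-\Phi_\mu(x^j)+Q(e^j)$. By (5.2) and Lemma 5.3, $\|e^0\|=O(\bar\mu)$ and $E_0=O(\bar\mu^2)$. Hence there are positive constants $K_1$ and $K_2\ge2\|R\|K_1^2/\lambda$ such that

$$
\|\Pi_0e^j\|\le K_1|e^j|,\qquad E_j\le K_2|e^j|^2 \tag{5.6}
$$

for $j=0$.

For $j\ge1$, the safeguard (2.7) gives $\Psi_\mu(z^j)\le\Psi_\mu(z^0+v^0)$. Thus (5.5) shows that (5.6) implies

$$
\|e^j\|\le K_3|e^j|
$$

for some constant $K_3$. We enlarge $K_3$ so that this also holds for $j=0$. These three constants remain valid when $U$ and $\eta$ are reduced.

Choose $U$ and $\eta$ so that the factors $o(1)$ in Lemma 5.2 are at most $\varepsilon$, where

$$
\varepsilon K_3\le\tfrac12\lambda\min\{1,K_1\},\qquad\varepsilon K_3^2\le K_2\min\{\lambda/2,\lambda^2/4\}.
$$

Suppose that (5.6) holds at $j$, and write $a=a^j$. Lemma 5.2 gives

$$
|e^{j+1}|\ge(1+\tfrac12\lambda a)|e^j|,\qquad\|\Pi_0e^{j+1}\|\le K_1(1+\tfrac12\lambda a)|e^j|,
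$$

$$
E_{j+1}\le\bigl(K_2+\|R\|K_1^2a+\varepsilon K_3^2(a+a^2)\bigr)|e^j|^2\le K_2(1+\tfrac12\lambda a)^2|e^j|^2.
$$

Therefore (5.6) holds at $j+1$, and the induction is complete. $\square$

**THEOREM 5.5** (no run converges to a regular saddle point). *Let $w$ be admissible, let (2.8) hold, and let $\Gamma\in[1,\infty]$. If the sequence of all iterates of Algorithm 2.4 converges to a regular KKT point $z^*$, then $Z^TH_*Z$ is positive semidefinite. This holds for every interior starting point and every choice of steps allowed by (2.7).*

*Proof.* Suppose that $z^*$ is a saddle point. It is $w$-central by (2.8), so $|u|>0$. At the start of outer iteration $k$,

$$
F_{\mu_{k+1}}(z_k)=(\mu_k-\mu_{k+1})(0,w)+o(\mu_k).
$$

By (5.2), $e^0=(\mu_k-\mu_{k+1})u+o(\mu_k)$. Thus, for large $k$,

$$
|e^0|\ge\theta\mu_k,\qquad\theta=\tfrac12(1-\sigma)|u|. \tag{5.7}
$$

Lemma 5.4, with $\bar\mu=\mu_k$, shows that the last inner iterate also has $|e|\ge\theta\mu_k$. But (5.2) and the stopping rule give $\|e\|=O(\epsilon_{k+1})=o(\mu_k)$ there, a contradiction. $\square$

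The null set of weights excluded by Theorem 3.2 depends only on the problem and on $M$. The starting point and the steps may be chosen with full knowledge of $w$.

**5.3. Global convergence.** For nondegenerate problems, the convergence of the iterates need not be assumed. For sufficiently smooth data, independence of the active gradients and nondegeneracy of all KKT points are generic properties (compare Spingarn and Rockafellar [16]).

**THEOREM 5.6** (convergence from every starting point). *Suppose that the feasible set is compact, the active constraint gradients are linearly independent at every feasible point, and every KKT point is nondegenerate. Let $w$ be admissible, let (2.8) hold, and let $\Gamma<\infty$. Then every inner loop of Algorithm 2.4 terminates, and from every interior starting point the sequence of all iterates converges to a KKT point that is a strict local minimizer.*

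*Proof.* For fixed $\mu$, each level set of $\Psi_\mu$ is a compact set of interior points. On it, $P$ is uniformly positive definite and $\tau$ is bounded away from zero. If an inner loop did not terminate, (2.6) and (2.7) would give $v\to0$ and hence $F_\mu\to0$, contrary to the stopping rule.

The multipliers $y_k$ are bounded. Otherwise, a limit of $y_k/\|y_k\|$ would give a linear dependence among the active gradients. By the same argument, the set of KKT points is compact. The matrix $J$ is nonsingular at each of them (see Fiacco and McCormick [6]), so the set is finite. The distance from $z_k$ to this set tends to zero.

Each KKT point lies on a $C^1$ path $z(\mu)$ with $F_\mu(z(\mu))=0$. Put $V(\mu)=\phi_\mu(x(\mu))$. At $x(\mu)$ we have $e=0$ and $\Phi_\mu=V(\mu)$. Since $S_*$ is nonsingular, (5.3) gives

$$
\|x-x(\mu)\|=O(\|e\|),\qquad\Phi_\mu(x)=V(\mu)+Q(e)+o(\|e\|^2). \tag{5.8}
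$$

Let $k$ be large, let $z^*$ be the KKT point nearest to $z_k$, and write $\bar\mu=\mu_k$ and $\mu=\mu_{k+1}$. Lemma 5.3 and (5.8) provide a constant $K_4$ such that

$$
\Psi_\mu(z^j)\le V(\mu)+K_4\bar\mu^2\qquad(j\ge1). \tag{5.9}
$$

*Case 1: $z^*$ is a minimizer.* Here $\Pi=\Pi_0=0$. Let $U$ be a small fixed neighborhood of $z^*$. If $j\ge1$ and $z^j\in U$, then (5.5), (5.8), and (5.9) give $\|e^j\|=O(\bar\mu)$ and $\Omega=O(\bar\mu^2)=o(\mu)$. Both $c_iy_i$ and $c_i\hat y_i$ are therefore $\mu w_i(1+o(1))$, so $y_i=\hat y_i(1+o(1))$.

It follows that $z^j=z^*+o(1)$, uniformly in $j$. This also holds for $j=0$. Since $\|s\|\le\Gamma\|v\|=o(1)$, the next iterate lies in $U$. By induction, the iterates remain near $z^*$ in this and all later outer iterations, and converge to it.

*Case 2: $z^*$ is a saddle point.* Fix an integer $l$, to be chosen below. Because $\Gamma<\infty$, the iterates $z^0,\dots,z^{l+1}$ are within $O(\bar\mu)$ of $z^*$, with a constant that depends on $l$. For large $k$, (5.7) and Lemma 5.4 give $|e^j|\ge\theta\bar\mu$ at these points. The inner loop therefore does not stop at any of them.

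Let $1\le j\le l$. By (5.4), (5.8), and (5.9), $\Omega=O(\bar\mu^2)$. Hence $t_i=\mu w_i(1+o(1))$, and (2.1) and (2.3) give $\|v\|_P^2=O(\bar\mu^2)=o(\mu)$. For large $k$, we also have $c_i\ge\kappa\mu$ and, by (2.3),

$$
\|v_x\|^2+\mu\sum_i\Bigl(\frac{\nabla c_i^Tv_x}{c_i}\Bigr)^2+\mu\sum_i\Bigl(\frac{(v_y)_i}{y_i}\Bigr)^2\le K\|v\|_P^2, \tag{5.10}
$$

with constants independent of $l$.

Along the segment from $z^j$ to $z^j+v$, each $c_i$ and $y_i$ thus changes by a factor $1+o(1)$, and each $\nabla c_i^Tv_x$ changes by $O(\|v_x\|^2)$. So (5.10) remains valid along the segment, with a larger $K$ and with $P$ fixed at $z^j$. With $\pi_i=\mu w_i/c_i$, the second derivative of $\Psi_\mu$ along the segment is

$$
v_x^TH(x,2\pi-y)v_x+\sum_i\Bigl[2\mu w_i\Bigl(\frac{\nabla c_i^Tv_x}{c_i}\Bigr)^2+2t_i\frac{\nabla c_i^Tv_x}{c_i}\frac{(v_y)_i}{y_i}+\mu w_i\Bigl(\frac{(v_y)_i}{y_i}\Bigr)^2\Bigr].
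$$

This is at most $K\|v\|_P^2$. Hence $\tau$ is bounded below independently of $l$.

Since $\|v\|_P\ge\kappa|e^j|\ge\kappa\theta\bar\mu$, each of these $l$ steps reduces $\Psi_\mu$ by at least $\kappa_1\bar\mu^2$, where $\kappa_1>0$ is independent of $l$. Choose $l\ge(K_4+1)/\kappa_1$. Then $\Psi_\mu(z_{k+1})\le V(\mu)-\bar\mu^2$.

Let $\widetilde V$ be the function $V$ for the KKT point nearest to $z_{k+1}$. By (5.4), (5.8), and the stopping rule, $\Psi_\mu(z_{k+1})\ge\widetilde V(\mu)-o(\mu^2)$. Therefore

$$
\widetilde V(\mu)\le V(\mu)-\tfrac12\mu^2. \tag{5.11}
$$

It remains to exclude cycles. We have $V'(\mu)=-\sum_iw_i\ln c_i(x(\mu))$, and $c_i(x(\mu))=\mu w_i/y_i(\mu)$ for $i\in\mathcal A$. Integration gives

$$
V(\mu)=b_0+b_1\mu\ln(1/\mu)+b_2\mu+b_3\mu^2+o(\mu^2).
$$

For large $k$, (5.11) implies that $(b_0,b_1,b_2,b_3)$ decreases strictly in the lexicographic order. As there are finitely many KKT points, Case 2 cannot hold for all large $k$. Hence Case 1 occurs. $\square$

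**5.4. Tolerances of order $\mu$.** Many implementations use a tolerance proportional to $\mu$. In that case, one random scalar per outer iteration suffices.

**THEOREM 5.7** (random reduction factors). *Replace (2.8) by the following conditions: $\epsilon_k\le K_0\mu_k$ for some constant $K_0$, and, conditionally on the history up to $z_k$, the ratio $\sigma_k=\mu_{k+1}/\mu_k$ is uniform on $(0,\sigma)$. Let $z^*$ be a regular saddle point with $\Pi u\ne0$. Then, from every interior starting point, the probability that the sequence of all iterates converges to $z^*$ is zero.*

*Proof.* Almost surely $\sigma_k\ge k^{-2}$ for large $k$, so $\mu_k^2=o(\mu_{k+1})$. We argue on the event of convergence to $z^*$.

Let $h(z)$ be the primal part of $J_M(z^*)^{-1}F_0(z)$, and put $g_k=|h(z_k)|/\mu_k$. By (5.2),

$$
e_\mu(x)=h(z)-\mu u+o(\|F_\mu(z)\|). \tag{5.12}
$$

Consider the event that $\sigma_k\ge\sigma/2$ and that $t_1(z_k)$ differs from $\mu_{k+1}w_1$ by at least $\sigma w_1\mu_k/8$. Its conditional probability is at least $1/4$, so it occurs infinitely often by the conditional Borel–Cantelli lemma. Let $k$ be a large index at which it occurs.

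If the first inner step has $a\le1$, then $\|s\|\le Ka\mu_k$. By (2.7), Lemma 5.3, (5.3), and (5.4), we then have $\Omega=O(\mu_k^2)$ at $z^1$. Thus $t_1(z^1)=\mu_{k+1}w_1+o(\mu_k)$, which forces $\|s\|\ge\kappa\mu_k$. In all cases, therefore, $a\ge\bar a$ for a fixed $\bar a>0$.

Choose $\theta>0$ so small that

$$
(1+\tfrac12\lambda\bar a)(|u|-3\theta/\sigma)>|u|+\theta.
$$

If $g_k<\theta$, then (5.12) gives $|e^0|\ge(|u|-3\theta/\sigma)\mu_{k+1}$. Lemma 5.4 and (5.12) then give $g_{k+1}\ge\theta$. Thus $g_k\ge\theta$ infinitely often.

For any fixed $\sigma'>0$, a second use of the Borel–Cantelli lemma gives infinitely many $k$ with $g_k\ge\theta$ and $\sigma_k\le\sigma'$. If $\sigma'$ is small and such a $k$ is large, then $|e^0|\ge\theta\mu_k/2$ by (5.12). At the end of that inner loop, however, $|e|\le K\sigma'\mu_k<\theta\mu_k/2$. This contradicts Lemma 5.4. $\square$

## 6. Some examples

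**6.1. Inexact preconditioning.** The next result shows that descent and positive curvature along the computed step do not imply Theorem 5.5. It also shows that the order $\sqrt{\bar\mu}$ in Theorem 4.1 cannot be improved.

**PROPOSITION 6.1** (Newton steps follow saddle points). *Let $z^*$ be any nondegenerate KKT point, let $w>0$, and let $\mu_{k+1}=\sigma\mu_k$. Suppose that $\mu_0$ is small, $z_0$ is near $z^*$, and $\|F_{\mu_0}(z_0)\|\le\frac12(1-\sigma)\mu_0\min_iw_i$. Then the iterates*

$$
z_{k+1}=z_k+s,\qquad s=-J(z_k)^{-1}F_{\mu_{k+1}}(z_k),
$$

*are interior and converge to $z^*$, with $\|F_{\mu_k}(z_k)\|=o(\mu_k)$. Each step reduces $\Psi_{\mu_{k+1}}$ and satisfies*

$$
s^TBs\ge\tfrac12\|s\|_P^2,\qquad\|s-v\|_P\le K\sqrt{\mu_k}\,\|v\|_P.
$$

*Proof.* Assume that the bound on the residual holds at index $k$. Then $z_k-z^*$, $s$, and $v$ are $O(\mu_k)$. The new residual is $o(\mu_k)$, so the bound holds at $k+1$. The new point is interior by Lemma 5.3.

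At $z_k$, each $t_i-\mu_{k+1}w_i$ lies between two positive multiples of $\mu_k$. Thus $\Omega\ge\kappa\mu_k$, and (5.4) and Lemma 5.3 show that the merit function decreases. Similarly, $\|v\|_P^2\ge\chi(v)\ge\kappa\mu_k$.

The matrices $J$ and $J_M$ have the same second block row, so $\chi(s-v)=0$. Hence $\|s-v\|_P=O(\mu_k)$ by (2.3). Finally, $s^TBs=s^TPv=(1+o(1))\|s\|_P^2$. $\square$

A solver satisfying (2.4) with $\delta=K\sqrt{\mu_k}$ may therefore return $\tilde v_0=s$. The PCG method then stops after one iteration, with positive curvature and zero residual, even at a saddle point. The proposition also shows that a test of curvature along the computed step alone, in the spirit of Chiang and Zavala [2], cannot give the guarantee of Theorem 5.5.

**6.2. The weights and the tolerances.** Consider minimizing $-x^2/2$ subject to $1+x\ge0$ and $1-x\ge0$, with $M=1$. This problem satisfies the assumptions on the problem in Theorem 5.6, and $z^*=0$ is a saddle point.

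If $w_1=w_2$ and $x_0=0$, then $v_x=0$ at every iterate, and $x$ never moves. Some condition on the weights is thus necessary.

Now let $w>0$ be arbitrary, and let $\mu_{k+1}=\sigma\mu_k$. Write $z_k=\mu_k\zeta_k$, and take the single step $s=v$ for each value of $\mu$. Then

$$
\zeta_{k+1}=\sigma^{-1}(I-G_*)\zeta_k+J_M(z^*)^{-1}(0,w)+O(\mu_k),
$$

where the remainder has Lipschitz constant $O(\mu_k)$ on bounded sets. The matrix of this recurrence has eigenvalues $2/\sigma$, $0$, and $0$. Summing the stable components forward and the unstable component backward gives a contraction on a ball of bounded sequences when $\mu_0$ is small. Hence there is a bounded solution $\{\zeta_k\}$.

By Lemma 5.3, its tail is interior and has $t_i=\mu_kw_i+O(\mu_k^2)$. By (5.4), (2.1), and (2.3), each step reduces the merit function by at least

$$
\tfrac12\chi(v)-O(\mu_k^2)\ge\tfrac14\|v\|_P^2-O(\mu_k^2).
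$$

As $\|v\|_P^2\ge\kappa\mu_k$, we have $\tau=1$ for large $k$. The tail is therefore a run of Algorithm 2.4 with $\epsilon_k=K\mu_k$ that converges to the saddle point. So $o(\mu_k)$ cannot be replaced by $O(\mu_k)$ in (2.8).

## 7. Summary and further research

With admissible weights, tolerances $o(\mu)$, and the safeguard (2.7), truncated PCG steps on the doubly augmented system cannot converge to a regular saddle point from any starting point. For compact nondegenerate problems and relatively bounded steps, they converge to a strict local minimizer. The reduction of $\mu$ supplies the needed component of the residual, and the constraint preconditioner keeps it from being swamped by the barrier terms.

The results are asymptotic. The value of $\mu$ at which they take effect depends on $|u|$, which may be small, and no complexity bound is claimed. The proofs do not cover equality constraints, dependent active gradients, the failure of strict complementarity, or rounding errors. It also remains open whether the usual trust-region ratio test can replace the safeguard (2.7).
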